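# The Rate-Distortion-Deception Tradeoff with a Private Inventory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate-distortion-deception (RDD) function is the least rate at which a source can be reconstructed faithfully and also made to resemble a target distribution. One motivation for it is privacy: a customer wants a close match from a manufacturer's inventory without disclosing its own model. The RDD function, however, lets the decoder synthesize its output. In this work, the output must be an actual item of an inventory that only the manufacturer sees. The source is memoryless of length $n$, and the inventory consists of $e^{nS}$ independent draws from a memoryless target, independent of the source. We find the exact asymptotic tradeoff among distortion, deception, inventory size and the information that each party reveals. The result holds for finite alphabets, and for squared error with finite second moments. The converse covers protocols with any number of rounds, and three messages attain it. We evaluate the tradeoff for nondegenerate Gaussian sources and targets.

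## I. Introduction

Lossy source coding asks how many bits are needed to reproduce a source within a given distortion. Several variations also constrain the law of the reproduction. It is kept close to the source law in [2], and it is prescribed in [3], [4]. Akkoc, Liyanaarachchi, Ulukus and Yener [1] keep it within a Kullback-Leibler (KL) budget of a target law. They call this the *deception* constraint and characterize the resulting RDD function.

One of the two applications in [1] is a customer who holds a point cloud and wants the price of a similar model in a manufacturer's inventory. The target law stands for that inventory. However, the coding theorem of [1] generates the reconstruction from randomness known to both parties. An inventory is a finite list that the customer has not seen, and a synthesized sample need not be on it. This raises the question that we study: *how much must the customer reveal in order to obtain an item that is actually in stock?*

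The customer could disclose its model, or the manufacturer could disclose its catalog. They could also narrow down the search over many rounds. We allow all such protocols and consider two tasks.

- *Order:* The manufacturer must identify the selected item, just as the decoder in [1] produces the reconstruction.
- *Quote:* Only the customer must identify the item, and it may keep its choice private.

Several earlier results are close to this problem. The distortion of the nearest item in a random list is known from the theory of mismatched codebooks [5]. Searching through a coarse query and a short list is standard in identification systems [6] and in near neighbor search [7]. The sharp lower bounds of [7] concern planted instances, and apply to a restricted class of hashing schemes or to one or two memory probes. Reference [8] allows arbitrary interaction, and bounds the length of the query on worst-case instances up to a constant factor. Reference [9] trades leakage against download when the user already knows the desired index. To our knowledge, the exact tradeoff over all interactive protocols for a random inventory has not been determined.

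Our contributions are as follows. For a memoryless source and an independent i.i.d. inventory, we give single-letter characterizations of both tasks. For finite alphabets, the excess over the RDD costs is exactly the *region of tension* of Prabhakaran and Prabhakaran [10]. The main step is a one-shot converse whose error term is logarithmic and does not depend on the number of rounds. This matters because the manufacturer may send exponentially many messages. We then apply the characterization to Bernoulli and Gaussian sources.

## II. Problem Formulation

Logarithms are natural. Throughout, we assume one of two settings:

- The alphabets $\mathcal X$ and $\mathcal Y$ are finite, $\mathcal Y$ is the support of the target $P_Y$, and $d$ takes values in $[0,\infty)$.
- We have $\mathcal X=\mathcal Y=\mathbb R^M$ and $d(x,y)=\|x-y\|^2$, and $P_X$ and $P_Y$ have finite second moments.

The RDD function of [1] is

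$$R_Y(D,P)=\inf\{I(X;\hat X):\ \mathbb E\,d(X,\hat X)\le D,\ D_{KL}(P_{\hat X}\|P_Y)\le P\}.\tag{1}$$

The customer holds $X^n\sim P_X^n$. The manufacturer holds $\mathbf Y=(Y^n(1),\dots,Y^n(N))$, whose items are i.i.d. with law $P_Y^n$. Each party has private randomness, and they share unlimited common randomness $\Pi_0$. All of these are independent. A party's *data* means its input together with its private randomness.

In a protocol, the parties take turns sending $T$ messages from countable sets, where $T$ is finite but otherwise arbitrary. Let $\Pi_t$ consist of $\Pi_0$ and the first $t$ messages, and let $\Pi=\Pi_T$. Message $t$ is a function of $\Pi_{t-1}$ and the sender's data. At the end, one party computes an index $J$ from $\Pi$ and its own data, and the reconstruction is $\hat X^n=Y^n(J)$. That party is the manufacturer in an *order protocol* and the customer in a *quote protocol*.

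By induction on $t$, the two parties' data are conditionally independent given $\Pi_t$. This is the usual rectangle property. Hence, $I(X^n;\Pi)$ is all that the manufacturer learns about the source, and $I(\mathbf Y;\Pi)$ is all that the customer learns about the inventory.

**Definition 1.** A tuple $(R,D,P,S,F)\in[0,\infty)^5$ is *order-achievable* (respectively, *quote-achievable*) if, for every $\epsilon>0$, there are order (respectively, quote) protocols with arbitrarily large $n$ such that

$$\frac1n\sum_{i=1}^n\mathbb E\,d(X_i,\hat X_i)\le D+\epsilon,\qquad \frac1n\sum_{i=1}^nD_{KL}(P_{\hat X_i}\|P_Y)\le P+\epsilon,\tag{2}$$

$$I(X^n;\Pi)\le n(R+\epsilon),\qquad N\le e^{n(S+\epsilon)},\qquad I(\mathbf Y;\Pi)\le e^{n(F+\epsilon)}.\tag{3}$$

Thus, the feedback exponent $F$ allows the manufacturer to describe about $e^{nF}$ of its $e^{nS}$ items.

For a test channel $P_{U\hat X|X}$, with $U$ in a standard Borel space, define

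$$I_R=I(X;U,\hat X),\qquad I_F=I(X;\hat X|U),$$

$$I_S=\mathbb E\,D_{KL}(P_{\hat X|X,U}\|P_Y)=I(X,U;\hat X)+D_{KL}(P_{\hat X}\|P_Y).$$

Let $\mathcal R$ be the closure of the set of tuples for which some test channel satisfies

$$I_R\le R,\quad I_S\le S,\quad I_F\le F,\quad \mathbb E\,d(X,\hat X)\le D,\quad D_{KL}(P_{\hat X}\|P_Y)\le P.\tag{4}$$

Let $R_Y(D,P,S,F)$ be the least $R$ with $(R,D,P,S,F)\in\mathcal R$, or $\infty$ if there is none. For finite alphabets, we may take $|\mathcal U|\le|\mathcal X||\mathcal Y|+2$ by [10, Eq. (3)], so the closure is not needed.

**Lemma 1.** *Let $X^n\sim P_X^n$, let $(U,\hat X^n)$ be jointly distributed with it, and put $U_i=(U,X^{i-1},\hat X^{i-1})$. Each of $I_R,I_S,I_F$, evaluated for $(X^n,U,\hat X^n)$ with target $P_Y^n$, is at least the sum over $i$ of its values for $(X_i,U_i,\hat X_i)$.*

The auxiliary variable is the one used in [10]. The lemma follows from the chain rules

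$$\begin{aligned}
I_R&=\textstyle\sum_iI(X_i;U,\hat X^n,X^{i-1}),\\
I_F&=\textstyle\sum_{i,j}I(X_i;\hat X_j|U,X^{i-1},\hat X^{j-1}),\\
I_S&=\textstyle\sum_i\mathbb E\,D_{KL}(P_{\hat X_i|X^n,U,\hat X^{i-1}}\|P_Y).
\end{aligned}$$

We drop $\hat X_{i+1}^n$ in the first line, keep the terms with $i=j$ in the second, and drop $X_{i+1}^n$ in the third by convexity. We now state the main result.

**Theorem 1.** *In either of the two settings above, let $(R,D,P,S,F)\in[0,\infty)^5$.*

1. *The tuple is order-achievable if and only if $R\ge R_Y(D,P,S,F)$.*
2. *The tuple is quote-achievable if and only if $R\ge R_Y(D,P,S,F)-F$.*

*Three messages suffice for an order, and two suffice for a quote. Both statements remain true if the mutual informations in (3) are replaced by the entropies, given $\Pi_0$, of the customer's and the manufacturer's messages, respectively.*

The converse rests on the following non-asymptotic bound.

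**Theorem 2.** *Consider any protocol for which $A=I(X^n;\Pi)$ and $B=I(\mathbf Y;\Pi)$ are finite. There is a random variable $U$ such that $(X^n,U,\hat X^n)$, with target $P_Y^n$, satisfies*

$$I_S\le\ln N+\delta,\qquad I_F\le\ln(B+1)+\delta,\tag{5}$$

$$I_R\le\begin{cases}A+\delta&\text{for an order protocol},\\ A+\ln(B+1)+\delta&\text{for a quote protocol}.\end{cases}\tag{6}$$

*Here $\delta=2\ln(A+2)+\ln\ln(N+2)+C$, and $C$ is an absolute constant.*

Theorem 2 is proved in Appendix A, and Theorem 1 is proved in Appendix B.

**Remark 1.** For finite alphabets, the region of tension $\mathfrak T(X;\hat X)$ consists of the triples that dominate $(I(\hat X;U|X),I(X;U|\hat X),I(X;\hat X|U))$ for some $U$ [10]. Write $I=I(X;\hat X)$ and $p=D_{KL}(P_{\hat X}\|P_Y)$. By Theorem 1, a tuple is order-achievable exactly when some channel that is feasible in (1) satisfies

$$(S-I-p,\ R-I,\ F)\in\mathfrak T(X;\hat X).$$

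Each axis corresponds to a simple strategy:

- *Stock everything:* $U=\hat X$ gives $(R,S,F)=(I,H(\hat X)+p,0)$.
- *Disclose the source:* $U=X$ gives $(H(X),I+p,0)$.
- *Send a catalog:* a constant $U$ gives $(I,I+p,I)$.

The first strategy shows that $R_Y(D,P)$ is recovered when $S$ is large.

## III. Bernoulli Source

Let $P_X$ and $P_Y$ be nondegenerate Bernoulli laws, and let $d$ be the Hamming distance. Suppose that (1) is feasible and $R_Y(D,P)>0$. With $p$ as in Remark 1, let $S_0$ be the minimum of $I(X;\hat X)+p$ over the feasible channels in (1). Let $S_1$ be the minimum of $H(\hat X)+p$ over the optimal ones.

**Corollary 1.** *The rate $R_Y(D,P,S,0)$ is infinite for $S<S_0$ and equals $H(X)$ at $S=S_0$. It equals $R_Y(D,P)$ if and only if $S\ge S_1$.*

*Proof.* Every test channel in (4) has $I_S\ge S_0+I(\hat X;U|X)$, which gives the first claim. It also has dependent $X$ and $\hat X$, since $R_Y(D,P)>0$.

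If $S=S_0$ and $F=0$, then $I(\hat X;U|X)=I(X;\hat X|U)=0$. Hence, $\mathbb P(\hat X=1|U)=\mathbb P(\hat X=1|X)$ almost surely. The right side takes two distinct values, so $U$ determines $X$ and $I_R=H(X)$.

If $I_R=R_Y(D,P)$ and $F=0$, then $P_{\hat X|X}$ is optimal in (1), and $I(X;U|\hat X)=I(X;\hat X|U)=0$. The same argument shows that $U$ determines $\hat X$, so $I_S\ge S_1$.

The choices $U=X$ and $U=\hat X$ attain these bounds. ∎

Thus, with subexponential feedback and the smallest adequate inventory, the customer must reveal its source at the full entropy rate, however the parties interact.

## IV. Scalar Gaussian Source

Let $P_X=\mathcal N(m_X,\sigma_X^2)$ and $P_Y=\mathcal N(m_Y,\sigma_Y^2)$, with positive variances and squared error. For $R,S,F\ge0$, put

$$v_-=e^{2\min(R,S)},\qquad v_+=e^{2\max(R,S)},\qquad f_0=\frac{v_+}{1+v_+-v_-}.$$

Then $1\le f_0\le v_-$. With $f=\min\{e^{2F},f_0\}$, define

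$$\rho(R,S,F)=\frac{\sqrt{f(f-1)}+\sqrt{(v_--f)(v_+-f)}}{\sqrt{v_-v_+}}.\tag{7}$$

The Cauchy-Schwarz inequality for the vectors $(\sqrt{f-1},\sqrt{v_--f})$ and $(\sqrt f,\sqrt{v_+-f})$ gives

$$\rho(R,S,F)\le\sqrt{1-1/v_-},\quad\text{with equality if and only if } f=f_0.\tag{8}$$

**Lemma 2.** *Let $P_X=P_Y=\mathcal N(0,1)$. Consider the test channels with $\mathbb E\hat X=0$, $\mathbb E\hat X^2=1$, $I_R\le R$, $I_S\le S$ and $I_F\le F$. The maximum of $\mathbb E[X\hat X]$ over them is $\rho(R,S,F)$, and a jointly Gaussian triple attains it.*

The proof is in Appendix C. For a jointly Gaussian pair $(X,\hat X)$, the underlying information region was computed by Yu [11]. Lemma 2 does not assume that the pair is jointly Gaussian.

By the case $M=1$ of Theorem 3 below, the least distortion of an order is

$$\min_{m,\sigma}\ (m-m_X)^2+\sigma_X^2+\sigma^2-2\sigma_X\sigma\,\rho(R,S-p,F).\tag{9}$$

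Here $p=D_{KL}(\mathcal N(m,\sigma^2)\|P_Y)$ is restricted to $p\le\min(P,S)$. Any deception budget that is used is therefore also subtracted from the inventory exponent.

Now let $P=0$, so that $(m,\sigma)=(m_Y,\sigma_Y)$, and let $R,S>0$. By (8), there are three regimes.

*1) Region 1. The RDD regime:* The correlation $\sqrt{1-e^{-2R}}$ that solves (1) is attained if and only if

$$S\ge R\quad\text{and}\quad e^{2S}(1-e^{-2F})\ge e^{2R}-1.\tag{10}$$

No finite $S$ suffices when $F=0$, whereas a finite $S$ suffices for every $F>0$.

*2) Region 2. The inventory-limited regime:* The largest correlation that the inventory permits is $\sqrt{1-e^{-2S}}$. It is attained if and only if (10) holds with $R$ and $S$ exchanged. By Theorem 1, for $0<F\le S$, the least leakage rate of a *quote* of this quality is

$$\frac12\ln\frac{e^{2S}-1}{e^{2F}-1}.$$

*3) Region 3. The tradeoff regime:* In all other cases, $f=e^{2F}$ and $\rho$ is strictly below both limits. At $F=0$, we get $\rho^2=(1-e^{-2R})(1-e^{-2S})$. For $P=F=0$, the constraints (4) have the form found in [3], with $S$ in place of the sum of the message and common randomness rates.

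## V. Vector Gaussian Source

Let $P_X=\mathcal N(m_X,\Sigma_X)$ and $P_Y=\mathcal N(m_Y,\Sigma_Y)$ on $\mathbb R^M$, with squared error. The covariance matrices are positive definite and need not commute.

**Theorem 3.** *A tuple is order-achievable if and only if there are $m\in\mathbb R^M$, $\Sigma\succ0$ and nonnegative $(R_i,S_i,F_i)_{i=1}^M$ such that, with $p=D_{KL}(\mathcal N(m,\Sigma)\|P_Y)$,*

$$p\le P,\qquad \sum_iR_i\le R,\qquad \sum_iS_i\le S-p,\qquad \sum_iF_i\le F,\tag{11}$$

$$D\ge\|m-m_X\|^2+\operatorname{tr}(\Sigma_X+\Sigma)-2\sum_i\omega_i\,\rho(R_i,S_i,F_i).\tag{12}$$

*Here the $\omega_i$ are the singular values of $\Sigma_X^{1/2}\Sigma^{1/2}$.*

*Proof.* Take a test channel that satisfies (4), and let $m$ and $\Sigma$ be the mean and covariance of $\hat X$. They are finite since $D<\infty$, and $\Sigma\succ0$ since $P_{\hat X}\ll P_Y$. Put $\Gamma=\mathcal N(m,\Sigma)$. The function $\ln(d\Gamma/dP_Y)$ is quadratic, so its mean under $P_{\hat X}$ is $p$. Hence, $D_{KL}(P_{\hat X}\|P_Y)\ge p$, and replacing the target $P_Y$ by $\Gamma$ lowers $I_S$ by exactly $p$.

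Write $\Sigma_X^{1/2}\Sigma^{1/2}=O_1\operatorname{diag}(\omega_i)O_2^T$ with $O_1$ and $O_2$ orthogonal. Define $X'$ and $\hat X'$ by

$$X=m_X+\Sigma_X^{1/2}O_1X',\qquad \hat X=m+\Sigma^{1/2}O_2\hat X'.$$

In these coordinates, the source and $\Gamma$ are standard Gaussian, and $\hat X'$ has zero mean and identity covariance. Moreover,

$$\mathbb E\|X-\hat X\|^2=\|m-m_X\|^2+\operatorname{tr}(\Sigma_X+\Sigma)-2\sum_i\omega_i\,\mathbb E[X_i'\hat X_i'].$$

Lemma 1, applied across the $M$ coordinates, and Lemma 2 now give (11) and (12).

Conversely, using the Gaussian channels of Lemma 2 independently on these coordinates attains (12). The set described by (11) and (12) is closed, because $\rho$ is continuous and $p$ has compact sublevel sets in $(m,\Sigma)$. It therefore equals $\mathcal R$, and Theorem 1 applies. ∎

## VI. Conclusion

We characterized the RDD tradeoff when the reconstruction must come from a private random inventory. One randomized query, one list and, for an order, one selection are asymptotically optimal among all interactive protocols. The results concern information-theoretic leakage between parties who follow the protocol. Inventories with dependent items, or with an item correlated with the source, are not covered and are natural next cases.

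## Appendix A: Proof of Theorem 2

We call an item exposed once the transcript has noticeably changed its posterior, and we show that few items are exposed. The principle that a short message leaves most of a random table looking fresh is familiar from presampling [12]. We then rewind the protocol to just before the selected item is exposed, and resample the rest of the transcript. This resampled transcript, together with one integer, will be $U$.

Write $X,\hat X,Y(j)$ for the blocks, and put $\mu=P_X^n$ and $\nu=P_Y^n$. The messages are countable and $\Pi_0$ is independent of the inputs, so the posteriors have densities:

$$\mathbb P(X\in dx|\Pi_t)=a_t(x,\Pi)\mu(dx),\qquad \mathbb P(Y(j)\in dy|\Pi_t)=z_{j,t}(y,\Pi)\nu(dy).$$

These depend on $\Pi$ only through $\Pi_t$. Let $\mathbb E_0$ denote expectation over a transcript with law $P_\Pi$, with $x$ and $y$ held fixed. For almost every $x$ and $y$, the processes $a_t$ and $z_{j,t}$ are nonnegative martingales under $P_\Pi$ that start at 1. By the rectangle property, $z_{j,t}$ does not change when the customer speaks.

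We use Doob's two inequalities for a nonnegative martingale $(a_t)$:

$$\mathbb P\Big(\max_ta_t\ge\lambda\Big)\le\frac{\mathbb Ea_0}{\lambda},\qquad \mathbb E\max_ta_t\le\frac e{e-1}\big(1+\mathbb E[a_T\ln^+a_T]\big).\tag{13}$$

**Step 1: Few items are exposed.** Let $\tau_j$ be the first $t\le T$ with $z_{j,t}(Y(j),\Pi)>e^2$, and let $\tau_j=T+1$ if there is none. When $Y(j)$ is replaced by a fixed $y$, this is a stopping time.

The function $\phi(z)=z\ln z-z+1$ is convex and nonnegative, and $\phi(z)\ge z$ for $z\ge e^2$. By optional stopping,

$$\mathbb P(\tau_j\le T)=\int\mathbb E_0\big[z_{j,\tau_j}\mathbf 1\{\tau_j\le T\}\big]d\nu\le\int\mathbb E_0\,\phi(z_{j,T})\,d\nu=I(Y(j);\Pi).$$

Since the items are independent,

$$\sum_j\mathbb P(\tau_j\le T)\le B.\tag{14}$$

**Step 2: The intensity of exposure.** For $1\le t\le T$, define $\ell_t$ by

$$\ell_t(y,\Pi)\,\nu(dy)=\sum_j\mathbb P(\tau_j=t,\ Y(j)\in dy\mid\Pi_{t-1}).$$

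Let $\tau=\tau_J$. For an order protocol, let $\ell_{T+1}$ be the $\nu$-density of $\mathbb P(\tau=T+1,\hat X\in dy|\Pi)$. For a quote protocol, let $\ell_{T+1}=e^2$. Each $\ell_t$ depends on the transcript only through $\Pi_{t-1}$. We claim that, for $1\le t\le T+1$,

$$\mathbb P(\tau=t,\ \hat X\in dy\mid\Pi_{t-1},X)\le\ell_t(y,\Pi)\,\nu(dy).\tag{15}$$

For $t\le T$, take a union bound over $j$. If the customer speaks at time $t$, no item is exposed at that time. Otherwise, $\{\tau_j=t,Y(j)\in dy\}$ is determined by $\Pi_{t-1}$ and the manufacturer's data, so the conditioning on $X$ can be dropped. The same reason applies at $t=T+1$ for an order.

For a quote at $t=T+1$, condition on all of the customer's data, which fixes $J=j$. Then $Y(j)$ has density $z_{j,T}$, and this is at most $e^2$ wherever item $j$ is unexposed. This proves (15).

For a transcript $w$, put $\Lambda(y,w)=\sum_{t=1}^{T+1}\ell_t(y,w)$ and $\bar\Lambda(w)=\int\Lambda(y,w)\nu(dy)$. By (14),

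$$\mathbb E_0\bar\Lambda\le B+e^2.\tag{16}$$

Let $c=e^2(N+1)$. Since $\tau_j\ge t$ implies $z_{j,t-1}(Y(j),\Pi)\le e^2$, we have

$$\mathbb E_0\Big[\sum_{s\ge t}\ell_s(y,\cdot)\,\Big|\,\Pi_{t-1}\Big]\nu(dy)\le\sum_j\mathbb P(\tau_j\ge t,Y(j)\in dy|\Pi_{t-1})+e^2\nu(dy)\le c\,\nu(dy).$$

For every positive integer $m$, we have $\Lambda^m\le m!\sum_{t_1\le\dots\le t_m}\ell_{t_1}\cdots\ell_{t_m}$. Apply the last display to the sum over $t_m$, then to the sum over $t_{m-1}$, and so on. This is the classical moment argument for increasing processes, and it gives

$$\mathbb E_0\,\Lambda(y,\cdot)^m\le m!\,c^m\quad\text{for $\nu$-almost every }y.\tag{17}$$

**Step 3: The auxiliary variable.** On $\{\tau=t\}$, use fresh randomness to draw a transcript $W$ from the kernel $P_{\Pi|\Pi_{t-1}}$, evaluated at the actual prefix $\Pi_{t-1}$. Thus, $W$ agrees with $\Pi$ through time $\tau-1$. By (15),

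$$\mathbb P(\tau=t,W\in dw,X\in dx,\hat X\in dy)\le a_{t-1}(x,w)\,\ell_t(y,w)\,P_\Pi(dw)\mu(dx)\nu(dy).\tag{18}$$

Let $a^*=\max_{0\le t\le T}a_t$, and define

$$K=\lfloor\ln^+a_{\tau-1}(X,\Pi)\rfloor,\qquad U=(K,W),\qquad \psi_k(x,w)=e^k\,\mathbf 1\{a^*(x,w)\ge e^k\}.$$

Let $p$ denote the density of $(K,W,X,\hat X)$ with respect to the product of counting measure, $P_\Pi$, $\mu$ and $\nu$. We use the same letter for its marginals. On $\{\tau=t,K=k\}$, we have $a_{t-1}(X,W)\le e\,\psi_k(X,W)$. Summing (18) over $t$ gives the first bound below. Integrating (18) over $x$ and then summing over $t$ gives the second:

$$p(k,w,x,y)\le e\,\psi_k(x,w)\,\Lambda(y,w),\qquad p(w,y)\le\Lambda(y,w).\tag{19}$$

The first bound factors in $x$ and $y$, and the number of rounds no longer appears in it.

**Step 4: Three estimates.** First, $K\le\ln a^*(X,\Pi)$ and $\mathbb E\ln a_T(X,\Pi)=A$. Also, $\int\mathbb E_0[a_T\ln^+a_T]\,d\mu\le A+1/e$. Jensen's inequality, applied to $(a^*/a_T)(X,\Pi)$, and (13) give

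$$\mathbb EK\le A+\ln\int\mathbb E_0\,a^*\,d\mu\le A+\ln(2A+4).\tag{20}$$

A nonnegative integer variable with mean $b$ has entropy at most $1+\ln(1+b)$. Hence, $H(K)\le\ln(A+2)+O(1)$, where $O(1)$ denotes an absolute constant.

Second, let $\bar\psi_k(w)=\int\psi_k(x,w)\mu(dx)$. By (13), $\mathbb E_0\bar\psi_k\le1$. We also need a bound under the law of $W$, which may differ from $P_\Pi$.

Fix $k$ and $x$. If $a_t(x,W)$ reaches $e^k$ by time $\tau-1$, then $a^*(x,\Pi)\ge e^k$, which has probability at most $e^{-k}$. Given $(\Pi,\tau)$, it reaches $e^k$ in the resampled part with probability at most $e^{-k}a_{\tau-1}(x,\Pi)$, again by (13). Since $a_{\tau-1}(\cdot,\Pi)$ is a probability density, integration over $x$ gives $\mathbb E\bar\psi_k(W)\le2$. Therefore, $\mathbb E[p(K)\bar\psi_K(W)]\le\sum_kp(k)\mathbb E\bar\psi_k(W)\le2$, and

$$\mathbb E\ln\bar\psi_K(W)\le H(K)+\ln2.\tag{21}$$

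Third, (17) and the second bound in (19) give $\mathbb E\Lambda(\hat X,W)^m\le(m+1)!\,c^{m+1}$. Take $m=\lceil\ln c\rceil$. By Jensen's inequality and $(m+1)!\le(m+1)^m$,

$$\mathbb E\ln\Lambda(\hat X,W)\le\ln c+\ln(m+1)+1\le\ln N+\ln\ln(N+2)+O(1).\tag{22}$$

**Step 5: The information bounds.** Let $Z$ be any subcollection of $(W,X,\hat X)$. Suppose that $g_k\ge0$ has integral at most $b$ under the reference measure, for every $k$. Jensen's inequality, applied to $p(K)g_K(Z)/p(K,Z)$, gives

$$\mathbb E\ln\frac{g_K(Z)}{p(K,Z)}\le H(K)+\ln b.\tag{23}$$

By (19) and (23),

$$\begin{aligned}
I_S&=\mathbb E\ln\frac{p(K,W,X,\hat X)}{p(K,W,X)}\\
&\le1+\mathbb E\ln\frac{\psi_K(X,W)}{p(K,W,X)}+\mathbb E\ln\Lambda(\hat X,W)\\
&\le1+H(K)+\mathbb E\ln\Lambda(\hat X,W).
\end{aligned}$$

Next, mutual information is at most the divergence of the joint law from any product law. Given $U$, we choose the product of the densities $\psi_K/\bar\psi_K$ and $\Lambda/\bar\Lambda$. The normalizers are almost surely positive and finite by (16) and (19). Then (16), (19), (21) and (23) give

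$$I_F\le1+\mathbb E\ln\bar\psi_K(W)+\mathbb E\ln\frac{\bar\Lambda(W)}{p(K,W)}\le1+\ln2+2H(K)+\ln(B+e^2).$$

Together with (22) and the bound on $H(K)$, these prove (5).

For an order protocol, $(W,\hat X)$ is generated from $\Pi$, the manufacturer's data and fresh randomness. The rectangle property gives $I(X;W,\hat X)\le A$, so $I_R\le A+H(K)$.

For a quote protocol, we use $\psi_K\le e^K$ with (16), (19) and (23):

$$I_R=\mathbb E\ln\frac{p(K,W,X,\hat X)}{p(K,W,\hat X)}\le1+\mathbb EK+H(K)+\ln(B+e^2).$$

With (20), this proves (6). ∎

## Appendix B: Proof of Theorem 1

A party's messages reveal at most their entropy given $\Pi_0$. It therefore suffices to prove the converse for mutual informations and achievability for entropies.

**Converse.** Take a protocol that satisfies (2) and (3). Theorem 2 gives a variable $U$ with $\delta=O(\ln n)$. Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Consider the triple $(X_Q,(Q,U_Q),\hat X_Q)$, with $U_i$ as in Lemma 1.

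Since $X_Q\sim P_X$ is independent of $Q$, the values of $I_R,I_S,I_F$ and the distortion for this triple are the averages of the per-letter values. Its deception is at most the average, by convexity. By Lemma 1, for large $n$, an order protocol yields

$$(R+2\epsilon,\ D+\epsilon,\ P+\epsilon,\ S+2\epsilon,\ F+2\epsilon)\in\mathcal R.$$

A quote protocol yields the same with first coordinate $R+F+3\epsilon$. Now let $\epsilon\to0$.

**Achievability.** The achievable sets are closed by Definition 1. For orders, it therefore suffices to consider a test channel that satisfies (4).

We first arrange that the items can be described finitely. For finite alphabets, put $[y]=y$. In the Euclidean setting, take a quantizer $[\cdot]$ with finite range for which $\mathbb E\|\hat X-[\hat X]\|^2$ is small. Redraw $\hat X$ from its conditional law given $(U,[\hat X])$. This preserves the laws of $(X,U)$ and $(U,\hat X)$, and it does not increase $I_F$. Hence, it does not increase

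$$I_R=I(X;U)+I_F\qquad\text{or}\qquad I_S=\mathbb E\,D_{KL}(P_{\hat X|U}\|P_Y)+I_F.$$

It moves $\hat X$ by at most $2\|\hat X-[\hat X]\|_{L^2}$ in $L^2$, so the change in distortion is arbitrarily small.

For the resulting channel, define

$$g=\frac{dP_{\hat X|U}}{dP_Y},\qquad r=\frac{dP_{\hat X|X,U}}{dP_{\hat X|U}}.$$

The ratio $r$ depends on $y$ only through $[y]$. Let $g_n$ and $r_n$ be the $n$-fold products. Fix $\eta>0$, and put

$$L=e^{n(I_F+\eta)},\qquad G=e^{n(I_S-I_F+\eta)},\qquad N=\lceil nLG\rceil+1.$$

Item $N$ is kept as a spare. The protocol has three steps.

1. *Query.* By the strong functional representation lemma [13], one countable message lets both parties obtain $U^n\sim P^n_{U|X}(\cdot|X^n)$. Its entropy given $\Pi_0$ is at most $nI(X;U)+\ln(nI(X;U)+1)+O(1)$.
2. *List.* The manufacturer lists each item $j<N$ independently with probability $(g_n/G)\mathbf 1\{g_n\le G\}$. It sends the indices and quantized values of the listed items.
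3. *Selection.* The customer marks each listed item independently with probability $(r_n/L)\mathbf 1\{r_n\le L\}$. Let $E=\{g_n\le G,\ r_n\le L\}$ and $\theta=P^n_{\hat X|X,U}(E|X^n,U^n)$. If some item is marked, the customer selects the first marked item with probability $\theta$. In all other cases, it selects the spare. For an order, it sends the position of its selection in the list, with $0$ for the spare.

The expected length of the list is at most $(N-1)/G\le nL+1$, and each entry takes $O(n)$ nats. Hence, the list has entropy $O(n^2L)$, and the position has entropy at most $1+\ln(nL+2)$. This gives (3) for small $\eta$ and large $n$.

Given $(X^n,U^n)$, the items $j<N$ and their marks are i.i.d., and

$$\mathbb P(j\text{ is marked},\ Y^n(j)\in dy\mid X^n,U^n)=\frac{\mathbf 1_E}{LG}\,P^n_{\hat X|X,U}(dy).$$

Some item is therefore marked with probability at least $1-e^{-n\theta}$. Given that event, the first marked item has law $\mathbf 1_EP^n_{\hat X|X,U}/\theta$. The selection probability $\theta$ cancels this normalizer. Thus, the law of $(X^n,\hat X^n)$, restricted to the event that the spare is not used, is dominated by $P^n_{X\hat X}$.

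By the law of large numbers, $\mathbb E\theta\to1$, so the spare is used with probability $\epsilon_n\to0$. The value of the spare is independent of the source and of that event.

The variable $d(X_i,Y_i(N))$ has a fixed integrable law. Hence, the spare contributes $o(1)$ to the distortion, uniformly in $i$.

For the deception, let $q=dP_{\hat X}/dP_Y$ and $q_i=dP_{\hat X_i}/dP_Y$. Then $q_i\le q+\epsilon_n$, which implies $\|q_i-q\|_{L^1(P_Y)}\le2\epsilon_n$. Also, $-1/e\le q_i\ln q_i\le(q+1)\ln(q+1)$, and the last function is integrable. Dominated convergence along any sequence $i=i(n)$ gives

$$\max_iD_{KL}(P_{\hat X_i}\|P_Y)\to D_{KL}(P_{\hat X}\|P_Y).$$

This proves (2) and completes the proof for orders.

For quotes, suppose that $(R+F,D,P,S,F)\in\mathcal R$. Take a test channel that meets these five bounds within $\eta$. If $I(X;U)>R$, pass $U$ through an erasure channel chosen so that $I(X;U)=R$. This does not increase $I_R$ or $I_S$, and the new value of $I_F$ is $I_R-R\le F+\eta$. In either case, we obtain $I(X;U)\le R$ and $I_F\le F+\eta$. The protocol above, without its third message, then achieves the tuple. ∎

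## Appendix C: Proof of Lemma 2

Put $\alpha_1=fe^{-2R}$, $\alpha_2=fe^{-2S}$ and $\kappa=\sqrt{1-1/f}$. Let $\gamma=\mathcal N(0,1)$, and let $\gamma_\kappa$ be the standard bivariate Gaussian law with correlation $\kappa$. For independent $U\sim\gamma$ and $(Z_1,Z_2)\sim\gamma_\kappa$, set

$$X=\sqrt{1-\alpha_1}\,U+\sqrt{\alpha_1}\,Z_1,\qquad \hat X=\sqrt{1-\alpha_2}\,U+\sqrt{\alpha_2}\,Z_2.\tag{24}$$

Then $I_R=R$, $I_S=S$, $I_F=\frac12\ln f\le F$ and $\mathbb E[X\hat X]=\rho(R,S,F)$.

For the upper bound, take any admissible test channel, and let $\rho'=\mathbb E[X\hat X]$. We have

$$I_R=\tfrac12\ln(2\pi e)-h(X|U,\hat X),\qquad I_S=\tfrac12\ln(2\pi e)-h(\hat X|U,X).\tag{25}$$

Both quantities are at least $-\frac12\ln(1-\rho'^2)$, by the Gaussian entropy bound for the linear estimation error. Hence, $\rho'\le\sqrt{1-1/v_-}$. By (8), this settles the case $f=f_0$. It remains to treat $1<f=e^{2F}<f_0$, since the case $F=0$ then follows by continuity.

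We use hypercontractivity, as is done for jointly Gaussian pairs in [11]. Nelson's inequality [14] has the following entropic form [15]. If $\lambda_1,\lambda_2\in(0,1)$ satisfy $(1-\lambda_1)(1-\lambda_2)\ge\kappa^2\lambda_1\lambda_2$, then every law $Q$ on $\mathbb R^2$ with marginals $Q_1,Q_2$ satisfies

$$D_{KL}(Q\|\gamma_\kappa)\ge\lambda_1D_{KL}(Q_1\|\gamma)+\lambda_2D_{KL}(Q_2\|\gamma).\tag{26}$$

Let $t_i=\sqrt{(1-\alpha_i)/\alpha_i}$. The condition $f<f_0$ reads $f(v_--f)>(f-1)(v_+-f)$, which says that $\kappa<t_2/t_1<1/\kappa$. Therefore,

$$\lambda_1=\frac{1-\kappa t_2/t_1}{1-\kappa^2},\qquad \lambda_2=\frac{1-\kappa t_1/t_2}{1-\kappa^2}$$

lie in $(0,1)$. Direct calculation gives $(1-\lambda_1)(1-\lambda_2)=\kappa^2\lambda_1\lambda_2$, and so $\lambda_1+\lambda_2-1=(1-\kappa^2)\lambda_1\lambda_2>0$.

Apply (26) to the conditional law of $(X/\sqrt{\alpha_1},\hat X/\sqrt{\alpha_2})$ given $U$. Let $\Delta\ge0$ be the expected difference between its two sides. All the differential entropies involved are finite, by (25) and the unit variances. Expanding the divergences gives

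$$\Delta=(1-\lambda_1)I_R+(1-\lambda_2)I_S+(\lambda_1+\lambda_2-1)I_F-\frac{\kappa\rho'}{(1-\kappa^2)\sqrt{\alpha_1\alpha_2}}+C_0,$$

where $C_0$ does not depend on the test channel.

For the channel (24), the conditional law is $\gamma_\kappa$ shifted by $(t_1,t_2)U$. Its value of $\Delta$ is

$$\frac12\left[\frac{t_1^2+t_2^2-2\kappa t_1t_2}{1-\kappa^2}-\lambda_1t_1^2-\lambda_2t_2^2\right]=0.$$

That channel meets all three information constraints with equality, and their coefficients in $\Delta$ are positive. Subtracting the two expressions for $\Delta$ gives $\rho'\le\rho(R,S,F)$. ∎
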